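# Beyond Balance: Exact Lazy-to-Rich Learning Dynamics in Three-Layer Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact solutions of linear networks underlie much of what is known about the passage from *lazy* to *rich* learning. The available solutions require either a single hidden layer or specially prepared weights. We solve the network with two hidden layers, with no balancedness or alignment condition. For one input and one output, at any widths and from any initialization, the weights, the output and the neural tangent kernel are given by an explicit Fredholm determinant and its resolvent. The reason is that gradient flow obeys the Riccati equation of inverse spectral theory. For whitened data of any fixed input and output dimensions, we prove that the same determinant describes wide Gaussian-initialized networks in the maximal update parameterization. The error is $O(\mathrm{width}^{-1/2})$, uniformly in time, at every richness. Previously this limit was characterized only by nonlinear integral equations or an infinite system of differential equations. The solution gives the length of the learning plateaus and the exact richness at which a singular value of the middle layer leaves the random bulk.

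## 1 Introduction

How much a network changes its internal representations during training depends on its initialization. Two limits organize this dependence.

**Lazy regime.** When the weights are large relative to the target, the neural tangent kernel (NTK) barely moves and the error decays exponentially (Jacot et al., 2018; Chizat et al., 2019).

**Rich regime.** When the weights are small, the kernel adapts to the task, and the modes of the task are acquired one at a time after plateaus (Saxe et al., 2014).

Dominé et al. (2025) connect these limits by an exact solution for two-layer linear networks whose imbalance $W_2^TW_2-W_1W_1^T$ is a multiple of the identity. They leave open both the removal of this condition and the passage to deeper networks.

The two problems are linked. A wide network with two hidden layers contains a matrix that is large in both dimensions. Under standard initialization its singular values fill an interval, so the imbalance is far in operator norm from any multiple of the identity. Training passes signals through this matrix repeatedly and senses its whole spectrum. Chizat et al. (2024) identify the step from two layers to three as the main conceptual gap in the infinite-width theory. We show that the three-layer dynamics can nevertheless be solved.

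**Our contributions.**

- We solve gradient flow for three-layer networks with one input and one output, at all widths and from every initialization (Theorem 4.3).
- We solve the wide Gaussian network with several inputs and outputs, for all layer scales and width ratios, with a finite-width error bound valid for all time (Theorem 4.4).
- We derive the lazy and rich limits and locate a sharp spectral transition between them (Section 5).
- We apply the solution to continual, reversal and transfer learning (Section 6).

## 2 Related Work

**Linear networks.** Saxe et al. (2014) treat any depth when the initial weights are aligned with the task. For two layers, the matrix Riccati method of Fukumizu (1998), Tarmoun et al. (2021), Braun et al. (2022) and Dominé et al. (2025) removes alignment but needs a scalar imbalance. Xu and Ziyin (2024) and Kunin et al. (2024) solve unbalanced two-layer models with one output. For deeper balanced networks, Arora et al. (2018) derive a closed equation for the product matrix. Yarotsky et al. (2026) sum formal expansions for Gaussian-initialized tensor decompositions, a different architecture.

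**Infinite-width networks.** The maximal update parameterization is due to Yang and Hu (2021). For deep linear networks, Bordelon and Pehlevan (2022) obtain self-consistent equations for two-time kernels. With one hidden layer and whitened data they reduce these to an explicit scalar equation, and they solve deeper cases numerically. Chizat et al. (2024) prove that the three-layer network converges to an infinite deterministic system. For general data, their error is $O(N^{-1/2+\epsilon})$ at width $N$ after a fixed number of steps. Lauditi et al. (2026) study the escape of spectral outliers by mean-field methods. To our knowledge, neither the three-layer limit nor its outlier threshold has been solved in closed form.

**Integrable systems.** Our tools come from inverse spectral theory. Recovering a Schrödinger potential from a linear integral equation is due to Gelfand and Levitan (1951), and determinant formulas appear in Dyson (1976). The amplitude and kernel below are, up to normalization, those of Simon (1999) and Remling (2003). Equation (5) is the system of Garnier (1919), which belongs to finite-gap theory (Dubrovin, 1975; Its and Matveev, 1975). What is new is the identification of network training with this structure, and the results that follow from it. We prove the inversion formula directly in the form we need.

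## 3 Preliminaries

The network computes $\hat y=\gamma^{-1}W_3W_2W_1x$, with $W_1\in\mathbb R^{N_1\times N_i}$, $W_2\in\mathbb R^{N_2\times N_1}$ and $W_3\in\mathbb R^{N_o\times N_2}$. The parameter $\gamma>0$ is the *richness*. Write $\Sigma^{xx}=\langle xx^T\rangle$ and $\Sigma^{yx}=\langle yx^T\rangle$ for averages over the data. Gradient flow on $\frac{\gamma^2}{2}\langle|\hat y-y|^2\rangle$ is

$$
\dot W_1=W_2^TW_3^TE,\qquad \dot W_2=W_3^TEW_1^T,\qquad \dot W_3=EW_1^TW_2^T, \tag{1}
$$

where $E=\gamma\Sigma^{yx}-W_3W_2W_1\Sigma^{xx}$. The product $W_3W_2W_1$ has velocity $\mathcal N[E]$, where the NTK operator is

$$
\mathcal N[E]=(W_3W_2)(W_3W_2)^TE+W_3W_3^T\,E\,W_1^TW_1+E\,(W_2W_1)^T(W_2W_1). \tag{2}
$$

The four Gram matrices in (2) describe the forward and backward representations of the two hidden layers.

If $N_i=N_o=1$, put $a=W_1$, $W=W_2$ and $b=W_3^T$. The scalar $E$ only sets the speed along an orbit of the *single-mode flow*

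$$
a'=W^Tb,\qquad W'=ba^T,\qquad b'=Wa. \tag{3}
$$

A prime denotes differentiation in the clock $s$, and $\dot s=E$. We allow $a$ and $b$ to lie in real Hilbert spaces, with $W$ a bounded operator. Solutions of this polynomial equation are real analytic.

Write $\Phi=b^TWa$ for the output and $u=|a|^2+|b|^2$. Differentiation gives

$$
\begin{gathered}
(|a|^2)'=(|b|^2)'=2\Phi,\qquad (|Wa|^2-|W^Tb|^2)'=2\Phi\,(|a|^2-|b|^2),\\
\Phi'=|Wa|^2+|W^Tb|^2+|a|^2|b|^2\ \ge\ 3|\Phi|^{4/3}.
\end{gathered}\tag{4}
$$

The inequality holds because the three summands have product at least $\Phi^4$. By (4), the function $\Phi$ and the initial data determine all four Gram quantities, and $\Phi'$ is the NTK.

The imbalances $D_1=W^TW-aa^T$ and $D_2=WW^T-bb^T$ are conserved. Differentiating (3) once more therefore gives

$$
a''=(D_1+u)a,\qquad b''=(D_2+u)b. \tag{5}
$$

These are Schrödinger equations with the common potential $u$.

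## 4 Exact Learning Dynamics

**Assumptions.** The solution of (3) needs no assumption on the initial weights. For several inputs and outputs we assume the following.

- **A1** (*Whitened input*). $\Sigma^{xx}=I$.
- **A2** (*Gaussian outer layers*). The entries of $W_1(0)$ and $W_3(0)$ are independent centered Gaussians, with variances $\alpha^2/N_1$ and $\beta^2/N_2$ respectively, where $\alpha,\beta>0$.
- **A3** (*Middle layer*). One of the following holds.
  - **(G)** $W_2(0)$ is independent of the other layers, its entries are independent centered Gaussians of variance $1/N_1$, and $\rho=N_2/N_1$ is fixed.
  - **(D)** $W_2(0)$ is any deterministic matrix of operator norm at most $R$.

Case (G) is the maximal update parameterization. The choice $\alpha=\beta=\rho=\gamma=1$ is that of Chizat et al. (2024).

**Lemmas and definitions.** For $k>\|W\|$, define

$$
M_{11}=k\,a^T(k^2-W^TW)^{-1}a,\quad M_{22}=k\,b^T(k^2-WW^T)^{-1}b,\quad M_{12}=b^TW(k^2-W^TW)^{-1}a,
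$$

and

$$
m_\pm(k,s)=M_{12}\pm\sqrt{(k+M_{11})(k+M_{22})}. \tag{6}
$$

For large $k$ there is a convergent expansion $m_+=k+\sum_{j\ge0}c_j(s)k^{-j-1}$.

**Lemma 4.1.** *Along (3),*

$$
m_\pm'=m_\pm^2-k^2-u,\qquad (k+M_{11})'=(m_++m_-)(k+M_{11}). \tag{7}
$$

*Consequently $c_0=u/2$, $c_1=\Phi$, and*

$$
c_j'=2c_{j+1}+\sum_{i+l=j-1}c_ic_l\qquad(j\ge0). \tag{8}
$$

The first equation in (7) is the one satisfied by the Weyl function of a Schrödinger operator. This suggests that the initial function $m(k):=m_+(k,0)$ determines $u$ at all later times. Define

$$
\mathcal A(r)=\sum_{j\ge0}c_j(0)\frac{r^j}{j!}=\frac1{2\pi i}\oint (m(k)-k)e^{kr}\,dk,\qquad K(x,y)=\frac12\int_{|x-y|}^{x+y}\mathcal A(r)\,dr, \tag{9}
$$

where the contour is a large circle. Let $K_s$ be the integral operator with kernel $K$ on $[0,s]$, and set

$$
\tau(s)=\det(I-K_s),\qquad (\mathcal T\varphi)(s)=\big[(I-K_s)^{-1}\varphi\big](s). \tag{10}
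$$

After rescaling to $[0,1]$, the kernel becomes $\frac{s^2}{2}\int_{|x-y|}^{x+y}\mathcal A(sr)\,dr$. This extends $\tau$ to an entire function with $\tau(0)=1$ and $\tau'(0)=0$. For entire $\varphi$, it extends $\mathcal T\varphi$ holomorphically to $\{\tau\neq0\}$. We apply $\mathcal T$ to vectors componentwise.

**Lemma 4.2.** *Let analytic functions $c_j$ satisfy (8) near $0$, with $|c_j(0)|\le C^{j+1}$. Then $c_0=-(\log\tau)''$ near $0$. For every entire $\varphi$, the function $\psi=\mathcal T\varphi$ satisfies, near $0$,*

$$
\psi''-2c_0\psi=\mathcal T\big(\varphi''-\varphi(0)\mathcal A\big),\qquad \psi(0)=\varphi(0),\quad\psi'(0)=\varphi'(0). \tag{11}
$$

**Main theorems.**

**Theorem 4.3 (Arbitrary initialization).** *Let $(a_0,W_0,b_0)$ be arbitrary, and define $\tau$ and $\mathcal T$ from it by (6), (9) and (10). The maximal solution of (3) is defined on the largest interval around $0$ on which $\tau\ne0$. On this interval,*

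$$
\boxed{\ u=-2(\log\tau)'',\qquad \Phi=-\tfrac12(\log\tau)''',\qquad \mathrm{NTK}=-\tfrac12(\log\tau)''''\ } \tag{12}
$$

*and the weights are*

$$
a=\mathcal T\varphi_1,\qquad b=\mathcal T\varphi_2,\qquad W=W_0+\int_0^sb(y)a(y)^T\,dy.
$$

*Here, with $S_1(s)=\sinh(s\sqrt{D_1})/\sqrt{D_1}$ understood as a power series,*

$$
\varphi_1(s)=S_1'(s)a_0+S_1(s)W_0^Tb_0+\int_0^s\mathcal A(y)S_1(s-y)a_0\,dy.
$$

*The function $\varphi_2$ is obtained by replacing $(D_1,a_0,W_0^Tb_0)$ with $(D_2,b_0,W_0a_0)$. At any finite endpoint $s_*$ of the interval, the function $\Phi(s)-(s_*-s)^{-3}$ is analytic.*

Training with $\Sigma^{xx}=1$ and $\Sigma^{yx}=\sigma$ follows this orbit with $\dot s=\gamma\sigma-\Phi(s)$. Unless the initial error is zero, training time is recovered by the quadrature $t=\int_0^s dy/(\gamma\sigma-\Phi(y))$.

For wide networks we use the initial function

$$
m(k)=\sqrt{\big(k+\alpha^2g_1(k)\big)\big(k+\beta^2g_2(k)\big)}. \tag{13}
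$$

In case (G),

$$
g_1=\frac{1+w}{k},\qquad g_2=\frac{\rho+w}{\rho k},\qquad w=\frac{k^2-1-\rho-\sqrt{(k^2-1-\rho)^2-4\rho}}2. \tag{14}
$$

In case (D), take $g_1=\frac{k}{N_1}\operatorname{tr}(k^2-W_2^TW_2)^{-1}$ and $g_2=\frac{k}{N_2}\operatorname{tr}(k^2-W_2W_2^T)^{-1}$ at $t=0$.

Appendix B.1 constructs a solution $(a,W,b)$ of (3) with this $m$, which we call the *reference flow*. Its output $\Phi$, given by (12), is an odd increasing bijection $(-s_*,s_*)\to\mathbb R$, where $s_*<\infty$ is the first positive zero of $\tau$. It depends on neither the task nor $\gamma$.

Write a full singular value decomposition as $\Sigma^{yx}=U\operatorname{diag}(\sigma_j)V^T$, and put $\sigma_j=0$ for $j>\min(N_i,N_o)$. Give each mode its own clock:

$$
\dot s_j=\gamma\sigma_j-\Phi(s_j),\qquad s_j(0)=0. \tag{15}
$$

**Theorem 4.4 (Wide networks).** *Assume A1–A3, let $N=\min(N_1,N_2)$, and fix $\delta>0$. There are constants $C$ and $N_0$, independent of the widths, with the following property. For $N\ge N_0$, with probability at least $1-\delta$, these formulas hold for all $t\ge0$ with error at most $CN^{-1/2}$:*

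$$
\begin{aligned}
W_3W_2W_1&\approx U\operatorname{diag}\big(\Phi(s_j)\big)V^T,\\
W_1^TW_1&\approx V\operatorname{diag}\big(|a|^2(s_j)\big)V^T,\\
W_3W_3^T&\approx U\operatorname{diag}\big(|b|^2(s_j)\big)U^T,\\
(W_2W_1)^T(W_2W_1)&\approx V\operatorname{diag}\big(|Wa|^2(s_j)\big)V^T,\\
(W_3W_2)(W_3W_2)^T&\approx U\operatorname{diag}\big(|W^Tb|^2(s_j)\big)U^T.
\end{aligned}
$$

*The same holds for a finite sequence of tasks that share $U$ and $V$, with the $\sigma_j$ in (15) piecewise constant and of either sign. The constants do not depend on the switching times.*

Every entry on the right is explicit in $\tau$ by (4) and (12), and so is the NTK (2). Appendix A proves the two lemmas and Theorem 4.3. Appendix B proves Theorem 4.4.

**The standard initialization.** In case (G) with $\alpha=\beta=\rho=1$, the function $m(k)-k$ is the Stieltjes transform of the semicircle law. Hence

$$
K(x,y)=\frac12\int_{|x-y|}^{x+y}\frac{I_1(2r)}{r}\,dr,\qquad \Phi(s)=3s+8s^3+\tfrac{61}5s^5+\cdots, \tag{16}
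$$

where $I_1$ is the modified Bessel function. The series follows from (8), with $c_{2j}(0)$ the Catalan numbers and $c_{2j+1}(0)=0$.

An orthogonal middle layer gives instead $\mathcal A=\cosh$ and $\Phi=3s+\frac{20}3s^3+\cdots$. In both cases the imbalance $D_1$ tends entrywise to the identity. The entrywise balancedness noted by Dominé et al. (2025) therefore does not determine the dynamics at depth three.

## 5 Rich and Lazy Learning

In this section we assume case (G) and a single task with $\sigma_1\ge\sigma_2\ge\dots\ge0$.

**Dynamics of the singular values.** Let $f_j(t)=\Phi(s_j(t))/\gamma$ be the $j$-th singular value of the limiting network function.

**Corollary 5.1.** *Let $\sigma_j>0$.*

1. *As $\gamma\to0$, $f_j(t)\to\sigma_j(1-e^{-\kappa t})$, where $\kappa=\rho\alpha^2+\beta^2+\alpha^2\beta^2$.*
2. *As $\gamma\to\infty$, the time at which $f_j$ reaches any fixed fraction $q\in(0,1)$ of $\sigma_j$ is $(1+o(1))\,s_*/(\gamma\sigma_j)$.*
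3. *The final NTK eigenvalue of mode $j$ is $\Phi'(\Phi^{-1}(\gamma\sigma_j))$. As $\gamma\to\infty$, it equals $3(\gamma\sigma_j)^{4/3}(1+O(1/\gamma))$.*

*Proof.* We have $\dot f_j=\Phi'(s_j)(\sigma_j-f_j)$. As $\gamma\to0$, the clock tends to $0$ uniformly in time, and $\Phi'(0)=\kappa$. This proves the first claim.

For the second, put $y=\gamma\sigma_j$. Then $yt=\int_0^{\Phi^{-1}(qy)}(1-\Phi(s)/y)^{-1}ds$, which tends to $s_*$ by dominated convergence.

The third follows from $s_j(\infty)=\Phi^{-1}(y)$ and the last statement of Theorem 4.3. ∎

Thus the $4/3$ power law of the aligned, balanced solution of Saxe et al. (2014) emerges from random weights. The random initialization sets the length of the plateau through the first zero of $\tau$.

**A sharp transition in the middle layer.** The network function depends smoothly on $\gamma$, but the spectrum of the middle layer does not. Let $k_+=1+\sqrt\rho$ be the edge of its initial singular values. For $k\ge k_+$, let $\psi_k$ solve

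$$
\psi_k''=(k^2+u)\psi_k,\qquad\psi_k(0)=1,\quad\psi_k'(0)=-m(k).
$$

By Lemma 4.2, $\psi_k=\mathcal T\varphi$, where $\varphi''=k^2\varphi+\mathcal A$ with the same initial data.

**Theorem 5.2 (Spectral transition).** *The function $\psi_k$ has exactly one zero $z(k)$ in $(0,s_*)$. Put $s_c=z(k_+)$. Then $z$ is an increasing bijection $[k_+,\infty)\to[s_c,s_*)$. For each fixed $j$ and $t\in[0,\infty]$, the $j$-th largest singular value of $W_2(t)$ converges in probability, as $N\to\infty$, to*

$$
\begin{cases}k_+,& s_j(t)\le s_c,\\ z^{-1}(s_j(t)),& s_j(t)>s_c.\end{cases}
$$

*In particular, mode $j$ creates an outlier if and only if $\gamma\sigma_j>\Phi(s_c)$. The outlier detaches at time $\int_0^{s_c}ds/(\gamma\sigma_j-\Phi(s))$.*

The proof is in Appendix C. This is a transition of the type found by Baik et al. (2005), with a spike that is learned and depends on the random bulk. Below the threshold the NTK changes by an amount of order one, yet no singular value leaves the bulk.

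For (16), truncating the series gives $s_*\approx1.17$, $s_c\approx0.47$ and $\Phi(s_c)\approx2.7$. These decimals are indicative and are not used in any proof.

## 6 Applications

**Continual learning.** Suppose that finitely many successive tasks share singular vectors. Appendix B approximates the weights themselves by a function of the clocks alone, and the final clocks depend only on the last task. Hence the final weights are within $O(N^{-1/2})$, in Frobenius norm, of those obtained by training on the last task only. At infinite width, earlier tasks leave no trace in any layer, at any richness.

**Reversal learning.** If a learned $\sigma_j$ is replaced by $-\sigma_j$, its clock runs back through zero. Since $\Phi'\ge\alpha^2\beta^2$, reversal always succeeds at an exponential rate. This contrasts with the balanced two-layer flow, which converges to a saddle (Braun et al., 2022). The integral in Corollary 5.1 now runs over both signs of $s$. In the rich limit, reversal therefore takes time $(2+o(1))s_*/(\gamma\sigma_j)$, twice as long as the original acquisition.

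**Transfer learning.** Freeze the trained layers, add a zero-initialized output unit, and train it to output $1$ on one item $x$. Its prediction on another item $\tilde x$ is $\tilde x^TGx/x^TGx$, where $G=(W_2W_1)^T(W_2W_1)$ is given by Theorem 4.4. In the lazy limit, $G$ is proportional to the identity. In the rich limit, (4) and Theorem 4.3 give $|Wa|^2\sim(s_*-s)^{-4}$, so the new feature generalizes through $V\operatorname{diag}(\sigma_j^{4/3})V^T$.

## 7 Discussion

At depth three, solvability does not require balanced or aligned weights. The initialization affects the output through one function $m(k)$, and a linear integral equation converts that function into the whole trajectory.

The results have definite limits. At finite width the solution is exact only for one input direction and one output. With several modes it is asymptotic in the width, and it requires whitened inputs of fixed dimension. We treat gradient flow only, and we make no claim about four or more layers or about nonlinear activations.

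## Appendix A: Exact learning dynamics

### A.1 Proof of Lemma 4.1

Regard $a$ and $b$ as orthogonal vectors in the direct sum of the two hidden spaces. Put

$$
Q=[\,a\ \ b\,],\qquad X=\begin{pmatrix}0&W^T\\W&0\end{pmatrix},\qquad \Pi=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
$$

Then (3) reads

$$
Q'=XQ\Pi,\qquad X'=Q\Pi Q^T. \tag{17}
$$

The $M_{il}$ are the entries of the symmetric $2\times2$ matrix $M=Q^T(k-X)^{-1}Q$. We have $X(k-X)^{-1}=k(k-X)^{-1}-I$. Since $Q^TQ$ is diagonal, we also have $\Pi Q^TQ+Q^TQ\Pi=u\Pi$. Therefore

$$
M'=k(\Pi M+M\Pi)-u\Pi+M\Pi M.
$$

Entry by entry, this says

$$
M_{12}'=M_{12}^2+(k+M_{11})(k+M_{22})-k^2-u,\qquad (k+M_{ii})'=2M_{12}(k+M_{ii}).
$$

The square root in (6) thus has logarithmic derivative $2M_{12}$, and (7) follows. Comparing powers of $k$ gives $2c_0=u$ and (8). Finally, $c_1=c_0'/2=\Phi$ by (4). ∎

### A.2 Proof of Lemma 4.2

We use three standard facts about Fredholm determinants of continuous kernels (Lax, 2002, Ch. 24). They are multiplicative. They vanish exactly when the operator is not invertible. They agree with ordinary determinants for finite-rank kernels.

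**Step 1: a finite-dimensional model.** Suppose first that $\mathcal A$ and $\varphi$ lie in the space $\mathcal P$ of polynomials of degree at most $n$. Let $H_0$ be differentiation on $\mathcal P$, let $p_0=\mathcal A\in\mathcal P$, and let the row vector $q_0$ be evaluation at $0$. Then

$$
q_0e^{xH_0}\varphi=\varphi(x),\qquad q_0H_0^jp_0=\mathcal A^{(j)}(0).
$$

Near $s=0$, solve

$$
H'=pq,\qquad p'=Hp,\qquad q'=qH,\qquad Y'=-HY,\quad Y(0)=I.
$$

The functions $\tilde c_j=qH^jp$ satisfy (8). The matrix $D=H^2-pq$ is constant, and $D\varphi=\varphi''-\varphi(0)\mathcal A$. Direct differentiation also gives

$$
Y''=DY,\qquad qY=q_0,\qquad(\log\det Y)''=-\tilde c_0,\qquad q''=qD+2\tilde c_0q. \tag{18}
$$

**Step 2: identifying the determinant.** Let $S(x)=\frac12\int_{-x}^xe^{rH_0}dr$. Variation of constants in $Y''=(H_0^2-p_0q_0)Y$, with $Y'(0)=-H_0$, gives

$$
Y(x)=e^{-xH_0}-\int_0^xS(x-y)p_0q_0Y(y)\,dy. \tag{19}
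$$

Fix a small $s>0$. Let $\iota:\mathcal P\to C[0,s]$ be restriction. For $h\in C[0,s]$, define

$$
Lh=\int_0^sS(y)p_0\,h(y)\,dy\in\mathcal P,\qquad(\Omega h)(x)=\int_x^sq_0S(y-x)p_0\,h(y)\,dy.
$$

The kernel of $\iota L$ is $\frac12\int_{x-y}^{x+y}\mathcal A$. The kernel of $\Omega$ is $\mathbf 1_{y>x}\,\frac12\int_{x-y}^{y-x}\mathcal A$. Hence $K_s=\iota L-\Omega$. The kernel of $\Omega$ is continuous and strictly triangular, so $\det(I+\Omega)=1$.

Put $Z=Y(s)e^{sH_0}$ and $\zeta(x)=q_0Y(s-x)e^{sH_0}$, and view $\zeta$ as a map $\mathcal P\to C[0,s]$. Evaluating (19) at $s-x$ and at $s$ gives

$$
(I+\Omega)\zeta=\iota,\qquad Z=I-L\zeta.
$$

It follows that $I-K_s=(I+\Omega)(I-\zeta L)$. Since $H_0$ is nilpotent,

$$
\tau(s)=\det(I-L\zeta)=\det Z=\det Y(s).
$$

Moreover $(I-K_s)\zeta=\iota Z$, so $(I-K_s)^{-1}\iota=\zeta Z^{-1}$. Evaluating at $x=s$ gives

$$
(\mathcal T\varphi)(s)=q_0e^{sH_0}Z^{-1}\varphi=q_0Y(s)^{-1}\varphi=q(s)\varphi.
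$$

By (18), $\tilde c_0=-(\log\tau)''$, and (11) holds with $\tilde c_0$ in place of $c_0$. These identities extend from small positive $s$ by analyticity.

**Step 3: passing to the limit.** In general, apply Steps 1 and 2 to the degree-$n$ Taylor polynomials $\mathcal A_n$ and $\varphi_n$. They converge locally uniformly on $\mathbb C$. On a small complex disc independent of $n$, the Fredholm and Neumann series give $\tau_n\to\tau$ and $\mathcal T_n\varphi_n\to\mathcal T\varphi$ uniformly. All derivatives converge as well, and so does the right side of (11).

By (8), $c_0^{(l)}(0)$ is a universal polynomial in $c_0(0),\dots,c_l(0)$. For $n\ge l$ it therefore equals $-(\log\tau_n)^{(l+2)}(0)$. Letting $n\to\infty$ proves $c_0=-(\log\tau)''$, and then (11). ∎

### A.3 Proof of Theorem 4.3

The function $m(k)-k$ is holomorphic at infinity, so $|c_j(0)|\le C^{j+1}$. Lemmas 4.1 and 4.2 give

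$$
\tau(s)=\exp\Big(-\tfrac12\int_0^s(s-y)u(y)\,dy\Big)
$$

near $0$. By analyticity, this holds on the whole interval of existence. Thus $\tau\neq0$ there, and (12) follows from $u'=4\Phi$.

Suppose that $\tau$ were nonzero at a finite endpoint. Then $u$ would stay bounded, hence so would $a$, $b$ and $W$, and the solution would extend. This identifies the interval.

The function $\varphi_1$ solves $\varphi_1''=D_1\varphi_1+\mathcal A\,a_0$, with $\varphi_1(0)=a_0$ and $\varphi_1'(0)=W_0^Tb_0$. The operator $\mathcal T$ has a scalar kernel, so it commutes with $D_1$. By (11), $\mathcal T\varphi_1$ solves the linear equation (5) with the initial data of $a$. Hence $a=\mathcal T\varphi_1$ near $0$, and on the whole interval by analyticity. The argument for $b$ is the same, and the formula for $W$ integrates (3).

Finally, suppose that $\tau$ vanishes to order $n\ge1$ at an endpoint $s_*$. By (12), $\Phi-n(s_*-s)^{-3}$ is analytic there. The inequality in (4) gives $3n\ge3n^{4/3}$, so $n=1$. ∎

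## Appendix B: Wide networks

We prove Theorem 4.4 by superposing copies of the reference flow and showing that the true flow stays close to the superposition. In case (G), put $R=2+\sqrt\rho$. In case (D), we may assume $R\ge1$. Constants may depend on $\alpha,\beta,\gamma,R,\delta$ and the tasks, but not on the widths or on time.

### B.1 The reference flow

**Case (G).** Let $J_1$ and $J_2$ be the Jacobi matrices on $\ell^2(\mathbb N_0)$ with zero diagonal and with off-diagonal entries $(\sqrt\rho,1,\sqrt\rho,\dots)$ and $(1,\sqrt\rho,1,\dots)$ respectively. Set

$$
X_0=J_1\oplus J_2,\qquad a_0=\alpha e_0\oplus0,\qquad b_0=0\oplus\beta e_0.
$$

The first hidden space is spanned by the even sites of the first copy and the odd sites of the second. The second hidden space is its complement. Then $X_0$ has the block form of A.1, and $\|X_0\|\le k_+=1+\sqrt\rho$. For $\rho=1$, this is a relabelling of the one-input limit model of Chizat et al. (2024).

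By the Schur complement formula, the functions $g_i=e_0^T(k-J_i)^{-1}e_0$ satisfy $g_1=1/(k-\rho g_2)$ and $g_2=1/(k-g_1)$. The solution that decays at infinity is (14).

**Case (D).** Let $W_0$ be the direct sum of two copies of $W_2(0)$. In the first copy, let $a_0$ be $\alpha N_1^{-1/2}$ times the sum of an orthonormal eigenbasis of $W_2(0)^TW_2(0)$. In the second, let $b_0$ be $\beta N_2^{-1/2}$ times the sum of an orthonormal eigenbasis of $W_2(0)W_2(0)^T$.

**Properties.** In both cases $M=\operatorname{diag}(\alpha^2g_1,\beta^2g_2)$ at $s=0$, which gives (13). The Laurent series of $m$ is odd, so $\mathcal A$ and $\tau$ are even and $\Phi$ is odd.

By (4), $\Phi$ is nondecreasing, so $|a|\ge\alpha$ and $|b|\ge\beta$ for all $s$. Hence $\Phi'\ge\alpha^2\beta^2$. The inequality $\Phi'\ge3|\Phi|^{4/3}$ then forces $s_*<\infty$. By Theorem 4.3, $\Phi$ maps $(-s_*,s_*)$ onto $\mathbb R$.

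Let $\bar y$ bound all the $\gamma|\sigma_j|$. The clocks stay in $[-\bar s,\bar s]$, where $\bar s=\Phi^{-1}(\bar y)\le\bar y/(\alpha^2\beta^2)$. On this interval, (3) and (4) bound $|a|$, $|b|$ and $\|W\|$ by a constant. Each clock is monotone during each task, so

$$
\sum_j\int_0^\infty|\dot s_j|\,dt\le C. \tag{20}
$$

### B.2 Moments at initialization

Replace $W_1$ by $W_1V$ and $W_3$ by $U^TW_3$. This preserves A2 and makes the task diagonal.

Let $a_j$ and $b_j$ be the columns of $W_1(0)$ and $W_3(0)^T$. If $N_i\ne N_o$, complete the shorter list with independent auxiliary vectors of the same law. The added indices have $s_j\equiv0$. Put $\mathbf Q_j=[\,a_j\ \ b_j\,]$, and let $\mathbf X$ be the block matrix built from $W_2(0)$ as in A.1.

**Lemma B.1.** *For large $N$, with probability at least $1-\delta$, we have $\|\mathbf X\|\le R$ and*

$$
\big\|\mathbf Q_i^T\mathbf X^l\mathbf Q_j-\delta_{ij}Q_0^TX_0^lQ_0\big\|\le\varepsilon(2R)^l\quad\text{for all }i,j\text{ and }l\ge0, \tag{21}
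$$

*where $\varepsilon=CN^{-1/2}$.*

*Proof.* In case (G), $\|\mathbf X\|\to k_+<R$ in probability (Geman, 1980). We show that each entry of the difference in (21), restricted to the event $\|\mathbf X\|\le R$, has expected absolute value at most $C(l+1)^3R^lN^{-1/2}$. Dividing by $(2R)^l$, summing over $l$ and applying Markov's inequality then proves the lemma.

For two distinct columns $v$ and $v'$, the form $v^T\mathbf X^lv'$ has mean zero and variance at most $CR^{2l}/N$, conditionally on $\mathbf X$. The corresponding reference entry is zero. For $v=v'$ the same variance bound holds. In case (D) the mean equals the reference entry, which finishes that case.

It remains to treat $v=v'$ in case (G). We use Gaussian bidiagonalization (Silverstein, 1985; Dumitriu and Edelman, 2002). Orthonormalizing $a_j,\mathbf Xa_j,\mathbf X^2a_j,\dots$ represents $\mathbf X$ on their span by a Jacobi matrix $J$ with zero diagonal. Its off-diagonal entries are distributed as

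$$
N_1^{-1/2}\big(\chi_{N_2},\ \chi_{N_1-1},\ \chi_{N_2-1},\ \chi_{N_1-2},\dots\big),
$$

continued by zeros after termination. Thus $a_j^T\mathbf X^la_j=|a_j|^2(J^l)_{00}$ and $\|J\|\le\|\mathbf X\|$.

Since $\mathbb E|\chi_n-\sqrt n|\le\sqrt2$, the $i$-th off-diagonal entries of $J$ and $J_1$ differ by at most $C(i+1)N^{-1/2}$ in expectation. Only the first $l$ of them enter the telescoping expansion of $(J^l-J_1^l)_{00}$. Together with $\mathbb E\big||a_j|^2-\alpha^2\big|\le CN^{-1/2}$ and the independence of $|a_j|$ and $J$, this gives the required bound. The argument for $b_j$ uses $J_2$. ∎

From now on we work on the event of Lemma B.1.

### B.3 An approximate solution

Let $\Gamma(y,s)=Q(y)^TQ(s)$, a diagonal $2\times2$ matrix computed from the reference flow. By (17),

$$
Q'(s)=X_0Q(s)\Pi+\int_0^sQ(y)\,\Pi\,\Gamma(y,s)\,\Pi\,dy. \tag{22}
$$

Hold $\Gamma$ fixed, so that (22) is a linear equation for $Q$. Replace $X_0$ by a complex scalar $k$, and take the initial value $I_2$. By Picard iteration and Grönwall's inequality, the solution is entire in $k$ and bounded by a constant for $|k|\le4R$ and $|s|\le\bar s$. Its Taylor coefficients in $k$ therefore satisfy $\|C_l(s)\|\le C(4R)^{-l}$. By uniqueness,

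$$
Q(s)=\sum_lX_0^lQ_0C_l(s).
$$

Define

$$
\hat Q_j(s)=[\,\hat a_j(s)\ \ \hat b_j(s)\,]=\sum_l\mathbf X^l\mathbf Q_jC_l(s).
$$

This solves (22) with $\mathbf X$ in place of $X_0$ and initial value $\mathbf Q_j$. The equation keeps $\hat a_j$ in the first hidden space and $\hat b_j$ in the second. Summing (21) against the coefficients gives, for $|y|,|s|\le\bar s$ and $n\ge0$,

$$
\big\|\hat Q_i(y)^T\mathbf X^n\hat Q_j(s)-\delta_{ij}Q(y)^TX_0^nQ(s)\big\|\le C\varepsilon(2R)^n. \tag{23}
$$

Now define $\hat\theta(t)=(\hat W_1,\hat W_2,\hat W_3)$. The columns of $\hat W_1$ are $\hat a_j(s_j(t))$, the columns of $\hat W_3^T$ are $\hat b_j(s_j(t))$, and

$$
\hat W_2=W_2(0)+\sum_j\int_0^{s_j(t)}\hat b_j(y)\hat a_j(y)^T\,dy.
$$

These matrices have bounded operator norms, and they equal the true weights at $t=0$. Let $\hat X$ be the block matrix of $\hat W_2$. By (23) with $n=0$,

$$
\begin{aligned}
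\hat X\hat Q_j(s_j)&=\mathbf X\hat Q_j(s_j)+\int_0^{s_j}\hat Q_j(y)\,\Pi\,\Gamma(y,s_j)\,dy+O(\varepsilon)\\
&=\hat Q_j'(s_j)\Pi+O(\varepsilon).
\end{aligned}\tag{24}
$$

Taking inner products in the first line of (24) and using (23) again gives

$$
\hat Q_i(s_i)^T\hat X^n\hat Q_j(s_j)=\delta_{ij}\,(Q^TX^nQ)(s_j)+O(\varepsilon),\qquad n=0,1,2.
$$

These are the five formulas of Theorem 4.4, for $\hat\theta$.

Write (1) as $\dot\theta=\mathcal J(\theta)E$, and let $\hat E=\operatorname{diag}(\dot s_j)\in\mathbb R^{N_o\times N_i}$. In Frobenius norm,

$$
\dot{\hat\theta}=\mathcal J(\hat\theta)\hat E+O(\varepsilon|\hat E|),\qquad\dot{\hat E}=-\mathcal N(\hat\theta)[\hat E]+O(\varepsilon|\hat E|). \tag{25}
$$

The first relation follows from (24) and the definition of $\hat W_2$. The second holds between task switches. It follows from $\ddot s_j=-\Phi'(s_j)\dot s_j$, from (2) and (4), and from the formulas just proved for $\hat\theta$.

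### B.4 Stability for all time

Between task switches, the true error satisfies $\dot E=-\mathcal N(\theta)[E]$. At a switch, $E$ and $\hat E$ jump by the same matrix.

Put $d=|\theta-\hat\theta|$ and $e=|E-\hat E|$, in Frobenius norm. Both are continuous, with $d(0)=0$ and $e(0)=|W_3W_2W_1(0)|=O(\varepsilon)$.

Choose a small constant $d_0>0$ and let $N$ be large. While $d\le d_0$, all three layers have bounded operator norm. The maps $\mathcal J$ and $\mathcal N$ are then bounded and Lipschitz, with constants independent of the widths. The first and last terms in (2) are positive semidefinite, so

$$
\mathcal N(\theta)\succeq\lambda_{\min}(W_3W_3^T)\,\lambda_{\min}(W_1^TW_1)\,I\succeq\kappa_0I,\qquad\kappa_0=\alpha^2\beta^2/2.
$$

Subtracting (25) from the true equations gives, for almost every $t$,

$$
\dot d\le C_1e+C_1(d+\varepsilon)|\hat E|,\qquad\dot e\le-\kappa_0e+C_1(d+\varepsilon)|\hat E|.
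$$

Hence $\mathcal E=\varepsilon+d+(C_1/\kappa_0)e$ satisfies $\dot{\mathcal E}\le C|\hat E|\,\mathcal E$. By (20) and Grönwall's inequality, $\mathcal E\le C\varepsilon$.

For large $N$ this bound is smaller than $d_0$, so it holds for all time. Thus

$$
\sup_{t\ge0}|\theta(t)-\hat\theta(t)|\le CN^{-1/2}. \tag{26}
$$

Together with B.3, this proves Theorem 4.4. During the last task $E$ decays exponentially, so $\theta(\infty)$ exists and also satisfies (26). ∎

## Appendix C: Rich–lazy transition

We prove Theorem 5.2. The reduction to a small matrix in C.2 is the usual one for finite-rank perturbations (Benaych-Georges and Nadakuditi, 2011). The exact solution lets us evaluate that matrix.

### C.1 The reference flow

For $k>k_+$, define

$$
h(s,k)=a(s)^T(k^2-D_1)^{-1}a(s).
$$

Since $-\alpha^2\preceq D_1\preceq k_+^2$, this function is analytic in $s\in(-s_*,s_*)$. It is strictly decreasing in $k$ and tends to $0$ as $k\to\infty$. Also $h\ge|a|^2/(k^2+\alpha^2)$, so $h\to\infty$ as $s\uparrow s_*$.

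For small $s$, the Sherman–Morrison formula gives $1-h=k/(k+M_{11})$. By (7), the functions $\psi^\pm=\exp(-\int_0^sm_\pm)$ solve $\psi''=(k^2+u)\psi$, with initial value $1$ and initial slopes $\mp m(k)$. Extend them to $(-s_*,s_*)$ as solutions of this linear equation, so that $\psi^+=\psi_k$. The second equation in (7) gives

$$
1-h(s,k)=\frac{k}{k+\alpha^2g_1(k)}\,\psi_k(s)\,\psi^-(s) \tag{27}
$$

for small $s$, and hence on all of $(-s_*,s_*)$ by analyticity.

Because $k^2+u>0$, we have $\psi^-\ge1$ for $s\ge0$. For the same reason $\psi_k$ has at most one zero, and any zero is simple. Since $h\to\infty$, (27) shows that a zero $z(k)\in(0,s_*)$ exists. For $s\ge0$,

$$
\operatorname{sign}\big(h(s,k)-1\big)=\operatorname{sign}\big(s-z(k)\big). \tag{28}
$$

The properties of $h$ imply that $z$ is strictly increasing and that $z(k)\to s_*$ as $k\to\infty$. It is continuous because the zero is simple.

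By (14), $m$ is continuous at $k_+$, with

$$
m(k_+)^2=(k_++\alpha^2)(k_++\beta^2/\sqrt\rho).
$$

Hence $s_c=\lim_{k\downarrow k_+}z(k)$ is a zero of $\psi_{k_+}$. It is the only zero, as before, and it is positive because $\psi_{k_+}(0)=1$. This proves the claims about $z$.

### C.2 The finite network

We keep the rotated coordinates of B.2. The matrix $\mathbf D=W_2^TW_2-W_1W_1^T$ is conserved by (1).

Fix $k>k_+$. With probability tending to one, $\|W_2(0)\|\le(k+k_+)/2$, and then $k^2-\mathbf D\succ0$. The number of singular values of $W_2(t)$ above $k$ then equals the number of eigenvalues above $1$ of the $N_i\times N_i$ matrix

$$
\mathbf H=W_1(t)^T(k^2-\mathbf D)^{-1}W_1(t).
$$

Put $A=W_1(0)$ and $\mathbf R=(k^2-W_2(0)^TW_2(0))^{-1}$. The Woodbury identity gives

$$
(k^2-\mathbf D)^{-1}=\mathbf R-\mathbf RA(I+A^T\mathbf RA)^{-1}A^T\mathbf R.
$$

The Neumann series of $\mathbf R$ converges geometrically, uniformly in $N$. Applying (23) and (26) to each term yields

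$$
\mathbf H\to\operatorname{diag}\big(h(s_j(t),k)\big)\quad\text{in probability.}
$$

By (28), for all but finitely many $k>k_+$, the number of singular values above $k$ converges in probability to $\#\{j:s_j(t)>z(k)\}$. Comparison in (15) gives $s_1\ge s_2\ge\dots\ge0$. This identifies every outlier, and it bounds every other singular value by $k_++o(1)$.

For the lower bound, $W_2(t)^TW_2(t)$ differs from its initial value by a matrix of rank at most $2N_i$. The empirical spectrum of that initial value converges to the Marchenko–Pastur law, whose support has upper endpoint $k_+^2$ (Marchenko and Pastur, 1967). By interlacing, for each fixed $j$, the $j$-th singular value of $W_2(t)$ is at least $k_+-o(1)$ in probability.

The threshold and the detachment time follow from (15), since $s_j$ increases to $\Phi^{-1}(\gamma\sigma_j)$. ∎
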